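# When to Take a Snapshot: The Minimax Error of Every Snapshot Schedule under Arbitrary Client Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Average with Snapshot (FAST) mixes rounds of arbitrary client participation with occasional *snapshot* rounds, in which clients are sampled uniformly. Its guarantees depend on how many snapshots are taken. We ask whether it matters *when* they are taken, and answer this for smooth convex objectives with gradient dissimilarity $\sigma_G$.

Let $T_k$ be the number of rounds left after deleting the $k$ longest snapshot-free stretches. With $K$ local steps, smoothness $L$ and radius $D$, the minimax error of every schedule with scarce snapshots is, up to universal constants,

$$\max_{k\ge0}\ \min\Big\{\frac{\sigma_GD}{\sqrt k},\ \frac{LD^2}{(KT_k)^2}\Big\}.$$

Thus $S$ evenly spaced snapshots divide the participation bias by $\sqrt S$, while a short burst of consecutive snapshots is worth no more than one. When snapshots are not scarce and gradients are exact, arbitrary rounds improve the worst-case error by at most a polylogarithmic factor. The upper bound uses each snapshot to audit randomly chosen earlier gradients. The lower bound holds for all randomized algorithms.

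## 1 Introduction

In federated learning (FL), the server often cannot decide which clients respond. Under such *arbitrary client participation* (ACP), the responding clients may misrepresent the population forever, which leaves an error floor. The FAST paper [1] proposes to enforce uniform participation in a fraction $q$ of the rounds. It offers periodic, random and adaptive ways of placing these snapshots, but its bounds see only $q$.

Placement is a real decision. A system that can enforce uniform participation only during a nightly window may have many snapshots, all in a few bursts. This leads to our question.

> **(Q)**: Given the positions of the snapshots among the rounds, what is the smallest error that any algorithm can guarantee?

Our contributions are as follows.

- We give an accelerated method that uses all local steps in arbitrary rounds and removes their bias afterwards, although the correction may come a whole epoch late (Theorem 1).
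- We prove a lower bound for every schedule (Theorem 2). Its hard instance forces an algorithm to alternate between snapshots and long computations.
- The two bounds match up to universal constants whenever snapshots are scarce. In the remaining regime we determine the exact-gradient rate up to a factor $\log^2(2S)$, and it does not depend on the schedule (Theorem 3).
- Even spacing is optimal among all schedules, including adaptive ones. A bad schedule can lose a factor $\sqrt S$, and no more.

**Table 1:** Error with exact gradients, $R$ rounds and $S$ snapshots of $m$ clients. The last two rows assume scarce snapshots, as defined in (3).

| Method | Rounds used | Error |
|---|---|---|
| Inexact accelerated gradient [5] | All, uncorrected | $O\big(\frac{LD^2}{K^2R^2}+\sigma_GD\big)$ |
| Accelerated minibatch SGD [11] | Snapshots only | $O\big(\frac{LD^2}{S^2}+\frac{\sigma_GD}{\sqrt{mS}}\big)$ |
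| Minimax, even spacing (this paper) | All | $\Theta\big(\frac{LD^2}{K^2R^2}+\frac{\sigma_GD}{\sqrt S}\big)$ |
| Minimax, one burst (this paper) | All | $\Theta\big(\frac{LD^2}{K^2R^2}+\min\{\sigma_GD,\frac{LD^2}{K^2S^2}\}\big)$ |

## 2 Related Work

**Client Participation.** Wang and Ji [2] analyze participation patterns that balance out over time. FAST [1] instead leaves the non-snapshot rounds unconstrained. Under full participation, Woodworth et al. [3] determine the homogeneous minimax rate up to logarithms, and Patel et al. [4] determine it when dissimilarity is bounded at the optimum. In those two works all rounds are equally reliable.

**Biased Gradients.** An arbitrary client is a gradient oracle with error $\sigma_G$, for which the floor $\sigma_GD$ is classical [5]. Chayti and Karimireddy [6] and Woodworth, Mishchenko and Bach [7] combine a cheap proxy with a few reliable gradients. Their gains need Hessian similarity, which we do not assume. Van Dessel and Glineur [8] optimize accuracy schedules for given methods.

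The closest idea to our upper bound is multilevel debiasing [9, 10], which occasionally recomputes a gradient accurately and reweights the difference. Suppose that $K=1$ and that the server could call a snapshot at random immediately after any step. That estimator would then already give the even-spacing rate in Table 1.

**Comparison of Related Work.** Local steps and a prescribed schedule prevent an immediate correction. We show that the delay costs nothing when snapshots are evenly spaced, and we quantify its cost for every other schedule. We know of no earlier lower bound that depends on the order of reliable and biased gradient queries.

We borrow several tools. The algorithm uses Lan's accelerated template [11] and the anchor term of gradient sliding [12]. The hard instance combines Nemirovski's maximum function [13] with Nesterov's chain [14] through a new convex coupling, and is rotated at random as in [15, 16]. The schedule-independent terms of Theorem 3 use the odd–even splitting of [17] and Moreau smoothing, applied to nonsmooth FL in [18].

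## 3 The Impact of Snapshot Timing in FL

### 3.1 Federated Learning with a Snapshot Schedule

**Problem Formulation.** With $M$ clients and $X=\{x\in\mathbb R^d:\|x\|\le D\}$, the goal is to approach

$$F^*=\min_{x\in X}F(x),\qquad F=\frac1M\sum_{i=1}^MF_i. \tag{1}$$

We write $x^*$ for a minimizer and $\Pi$ for the projection onto $X$. The letters $c,C$ denote positive universal constants.

**Protocol.** A *schedule* is a known set $\mathcal T\subseteq[R]$ of $S\ge1$ snapshot rounds. In a snapshot, $m$ clients are drawn independently and uniformly. In every other round, an adversary who knows the instance and the past picks a nonempty cohort.

Each participant receives the server's history, makes $K$ adaptive gradient queries in $X$, and returns the answers. As in [1], client identities are not tracked. After round $R$ the server outputs $\hat x\in X$. Algorithms may be randomized and may know the problem parameters.

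### 3.2 The Impact of Timing

**Averaging keeps the bias.** Take two clients $F_\pm(x)=\frac L2(x\mp\sigma_G/L)^2$, and let the adversary always offer $F_+$. Run FAST with a fixed snapshot probability $q<1$ and a step size at most $1/L$. Its mean iterate tends to $(1-q)\sigma_G/L$, so its limiting error is at least $(1-q)^2\sigma_G^2/(2L)$. This is consistent with [1, Theorem 2], whose hypothesis makes $1-q$ vanish with the step size. To learn what snapshots can achieve, we must therefore look beyond averaging.

**The schedule error.** A *gap* is a maximal run of arbitrary rounds. Let $T_k$ be $R$ minus the total length of the $k$ longest gaps. Then $T_0=R$, and $T_k=S$ for $k\ge S+1$. Define

$$\Psi(\mathcal T)=\max_{k\ge0}\ \min\Big\{\frac{\sigma_GD}{\sqrt k},\ \frac{LD^2}{(KT_k)^2}\Big\}, \tag{2}$$

where the first entry is $+\infty$ at $k=0$. We call snapshots **scarce** if

$$\frac{LD^2}{(KS)^2}>\frac{\sigma_GD}{\sqrt{S+1}}, \tag{3}$$

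that is, roughly if $S\le (LD/(\sigma_GK^2))^{2/3}$.

## 4 Federated Acceleration with Snapshot Audits (FASA)

### 4.1 Algorithm Description

We reserve the 2nd, 4th, 6th, … snapshots as *audits*. The maximal runs of the remaining rounds are called *epochs*, and there are at least $\lceil S/2\rceil$ of them.

During an epoch, one available client per round continues an accelerated method that is pulled toward an anchor $z^\circ$. The audit then recomputes a random sample of that epoch's gradients on a uniform client and moves the anchor to cancel the estimated error.

---

**Algorithm 1** FASA, with parameter $k\in\{0,\dots,S-1\}$

1. Let $j=\lfloor k/2\rfloor+1$, and let $\tau$ be the length of the $j$-th longest epoch. Use at most the first $\tau$ rounds of each epoch, with $K$ steps per round. Number all these steps $t=1,\dots,N$.
2. Set $\bar\sigma^2=\sigma_G^2+\sigma^2/K$ and $\eta=\min\{\frac1{4L},\frac{D\sqrt j}{\bar\sigma N^2}\}$. Set $a_t=\eta t$, $A_t=\sum_{s\le t}a_s$ and $y_0=z^\circ=0$.
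3. For each epoch, with step set $I$:
   - Put $a=\sum_{t\in I}a_t$, $\pi_t=a_t/a$ and $\lambda_t=1+\sum_{s\in I,\,s\le t}\pi_s$. Reset the current $z$ to $z^\circ$.
   - **Work.** For $t\in I$, the current client obtains a stochastic gradient $g_t$ at $x_t$ and updates:
$$x_t=\frac{A_{t-1}y_{t-1}+a_tz_{t-1}}{A_t},\quad z_t=\Pi\Big(\frac{(\lambda_t-\pi_t)z_{t-1}+\pi_tz^\circ-a_tg_t}{\lambda_t}\Big),\quad y_t=\frac{A_{t-1}y_{t-1}+a_tz_t}{A_t}.$$
   - **Audit** (if one follows). Draw $t_1,\dots,t_K$ independently from $\pi$. One uniform client returns stochastic gradients $\hat g_l$ at the points $x_{t_l}$. With $z_{\rm end}$ the epoch's last $z_t$, set
$$\hat e=\frac aK\sum_{l=1}^K(g_{t_l}-\hat g_l),\qquad z^\circ\leftarrow\Pi\Big(\frac{z^\circ+z_{\rm end}}2+\frac{\hat e}4\Big).$$
4. Output $y_N$.

---

### 4.2 Convergence Analysis

We use the three basic assumptions of [1], together with convexity.

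**Assumption 1 (Convexity and Smoothness).** Each $F_i:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Gradient Noise).** A query to client $i$ at $x$ returns $\nabla F_i(x)+\xi$. Given the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

**Assumption 3 (Gradient Dissimilarity).** For all $i$ and $x$, $\|\nabla F_i(x)-\nabla F(x)\|\le\sigma_G$, where $\sigma_G>0$.

The *minimax error* $\mathcal E(\mathcal T)$ is the infimum over algorithms of the supremum of $\mathbb EF(\hat x)-F^*$ over all $d$, $M$, instances and adversaries.

**Theorem 1** (Convergence of FASA). *For every schedule and every $0\le k\le S-1$,*

$$\mathbb EF(y_N)-F^*\le\frac{64LD^2}{(KT_k)^2}+\frac{13\bar\sigma D}{\sqrt{k+1}}.$$

**Theorem 2** (Lower Bound). *For every schedule and all $m$, $K$ and $\sigma\ge0$, we have $\mathcal E(\mathcal T)\ge c\,\Psi(\mathcal T)$.*

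**Theorem 3** (Minimax Error of Every Schedule).

*(a) If snapshots are scarce and $\sigma^2\le K\sigma_G^2$, then $c\,\Psi(\mathcal T)\le\mathcal E(\mathcal T)\le C\,\Psi(\mathcal T)$.*

*(b) If snapshots are not scarce and $\sigma=0$, then $cU\le\mathcal E(\mathcal T)\le C\log^2(2S)\,U$, where*

$$U=\underbrace{\frac{LD^2}{(KS)^2}}_{\text{optimization}}+\underbrace{\frac{\sigma_GD}{\sqrt{mS}}}_{\text{sampling}}+\underbrace{\min\Big\{\frac{LD^2}{S^2},\frac{\sigma_GD}{S}\Big\}}_{\text{heterogeneity}}.$$

*The upper bound in (b) is attained without using the arbitrary rounds.*

**Corollary 1.** *Assume the conditions of Theorem 3(a).*

*(a) For snapshots at rounds $\lceil sR/S\rceil$, $s\in[S]$,*
$$\mathcal E\asymp\frac{LD^2}{(KR)^2}+\frac{\sigma_GD}{\sqrt S}.$$

*(b) If the snapshots form $b$ bursts of consecutive rounds, then*
$$\mathcal E\ge c\Big(\frac{LD^2}{(KR)^2}+\min\Big\{\frac{\sigma_GD}{\sqrt b},\frac{LD^2}{(KS)^2}\Big\}\Big).$$
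*This is tight if $b=1$, or if there are exactly $b$ gaps and they have equal length.*

The lower bound also covers the strongly convex setting of [1].

**Corollary 2.** *Restrict to $\mu$-strongly convex clients, with $D\ge\sigma_G/\mu$. If $1\le k\le S+1$ and $KT_k\le c\sqrt{L/\mu}$, the minimax error is at least $c\,\sigma_G^2/(\mu k)$.*

**Remark 1.** The cohort size $m$ does not appear in $\Psi$. FASA uses one client per round, while the proof of Theorem 2 allows every client to attend every snapshot under a known identity. With scarce snapshots, larger cohorts and client tracking therefore cannot repair a bad schedule.

**Remark 2.** The proof of Theorem 1 allows the bias to change adversarially at every query. It therefore also applies to a single machine with a biased oracle and occasional access to an unbiased one.

### 4.3 Adaptive Schedules

Adaptive FAST chooses its snapshots by watching the training run. In the worst case, adaptive placement gains nothing over even spacing.

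**Corollary 3.** *Suppose that (3) holds and that an algorithm adaptively chooses at most $S$ rounds as snapshots. Its worst-case error is at least $c\big(LD^2/(KR)^2+\sigma_GD/\sqrt S\big)$.*

## 5 An Example

Our results are theoretical, so we give a worked example in place of experiments. Take $L=D=K=1$, $\sigma=0$, $S=R^{4/5}$ and $\sigma_G=R^{-8/5}$. Snapshots are then scarce.

With even spacing the minimax error is $\Theta(R^{-2})$. This is the rate of exact gradients in every round, obtained with a vanishing snapshot frequency. If the same snapshots form one burst, anywhere in the run, the error is $\Theta(R^{-8/5})$. That error is attainable with no snapshots at all.

The ratio is $\sqrt S$. By Theorem 1 with $k=0$, no schedule in the regime of Theorem 3(a) loses more, up to a constant.

## 6 Conclusion

When snapshots are scarce, their worst-case value is determined by the gaps between them through (2). Even spacing is optimal, and auditing attains the optimum for every schedule. Our lower bounds use very high dimension. We have not treated non-convex objectives, and we have not closed the logarithmic gap in Theorem 3(b). Tight rates for noise levels beyond those in Theorem 3 also remain open.

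## A Proof of Theorems

### A.1 Lemmas

Two lemmas reduce our lower bounds to counting revealed coordinates. Write $V_l=\mathrm{span}(e_1,\dots,e_l)\subseteq\mathbb R^N$.

**Lemma 1.** *Let $f:\mathbb R^N\to\mathbb R$ be convex and $\Lambda$-smooth, with $\nabla f(0)\in V_1$. For every $\delta>0$ there are $\rho>0$ and convex $2\Lambda$-smooth functions $g_1,\dots,g_N$, with $g_l$ depending only on the first $l$ coordinates, such that $\tilde f=g_N$ satisfies:*

1. *$0\le f-\tilde f\le\delta$ and $\|\nabla f-\nabla\tilde f\|\le\sqrt{2\Lambda\delta}$;*
2. *if $\nabla f(x)\in V_l$, then $\tilde f=g_l$ on the open ball of radius $\rho$ around $x$.*

**Proof.** We use the following fact, obtained by taking one gradient step. If $u\ge0$ is differentiable and $u-\frac\Lambda2\|\cdot\|^2$ is concave, then

$$\|\nabla u\|^2\le2\Lambda u. \tag{4}$$

Let $f_l$ be the infimum of $f$ over the coordinates beyond $l$. It is finite because $f(x)\ge f(0)+\partial_1f(0)x_1$, and it is convex. It is $\Lambda$-smooth because $f_l-\frac\Lambda2\|\cdot\|^2$ is an infimum of concave functions. Also $f_1\le\dots\le f_N=f$.

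Define $\epsilon_l$ by $\epsilon_N=\delta$ and $\epsilon_{l+1}=2e^{2N}\epsilon_l$. Let $\chi_l$ vanish on $(-\infty,2\epsilon_l]$, and beyond that let
$$\chi_l'(t)=\min\Big\{1,\frac1{2N}\log\frac t{2\epsilon_l}\Big\}.$$
Then $\chi_l$ is convex. For $t\ge0$ we have $t\chi_l''(t)\le\frac1{2N}$ and $0\le t-\chi_l(t)\le\epsilon_{l+1}$. Set
$$g_1=f_1,\qquad g_{l+1}=g_l+\chi_l(f_{l+1}-g_l).$$

By induction, $0\le f_l-g_l\le\epsilon_l$. Each $g_l$ is convex, since $(s,t)\mapsto s+\chi_l(t-s)$ is convex and nondecreasing in both arguments. With $u=f_{l+1}-g_l\ge0$, the gradient of $g_{l+1}$ is locally Lipschitz, and almost everywhere
$$\nabla^2g_{l+1}=(1-\chi_l'(u))\nabla^2g_l+\chi_l'(u)\nabla^2f_{l+1}+\chi_l''(u)\nabla u\nabla u^\top.$$
By (4), the last term has norm at most $\Lambda/N$. Hence every $g_l$ is $2\Lambda$-smooth. Applying (4) to $f-g_N$ completes claim 1.

If $\nabla f(x)\in V_l$, the nonnegative function $f-f_l$ vanishes at $x$, and so does its gradient. It is therefore at most $\epsilon_1$ within distance $\rho=\sqrt{2\epsilon_1/\Lambda}$ of $x$. On that ball, for $i\ge l$,
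$$f_{i+1}-g_i\le(f-f_l)+(f_i-g_i)\le2\epsilon_i,$$
so $g_{i+1}=g_i$. This proves claim 2. ∎

Given functions $f^0,\dots,f^{M-1}$ on $\mathbb R^N$, let $\nu_i(l)$ be the least $l'\ge l$ with $\nabla f^i(V_l)\subseteq V_{l'}$. Write $\nu_i^K$ for its $K$-fold iterate. Define *levels* by $l_0=1$ and
$$l_r=\begin{cases}\max_i\nu_i^K(l_{r-1}),& r\in\mathcal T,\\ \nu_0^K(l_{r-1}),& r\notin\mathcal T.\end{cases}$$

**Lemma 2.** *Let the $f^i$ be convex and $\Lambda$-smooth with mean $f$. Suppose that $\nabla f^i(0)\in V_1$, that $\|\nabla f^i-\nabla f\|\le\Gamma$, and that $l_R<N$. Suppose also that some $\bar x$ with $\|\bar x\|\le\bar r$ satisfies $\inf_{V_{N-1}}f-f(\bar x)\ge\Delta>0$.*

*Then for every algorithm and every $0<D'\le D$, there are an admissible exact-gradient instance, an adversary, and a point $x'$ with $\|x'\|\le D'$ such that, with probability at least $1/2$,*
$$F(\hat x)-F(x')\ge\frac\Delta4\min\Big\{\frac{LD'^2}{\Lambda\bar r^2},\frac{\sigma_GD'}{\Gamma\bar r}\Big\}.$$

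**Proof.** Put $\beta=D'/\bar r$ and $\alpha=\frac12\min\{L\beta^2/\Lambda,\ \sigma_G\beta/\Gamma\}$. Apply Lemma 1 to each $f^i$ with $\delta\le\Delta/4$. Let $O\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns, and set
$$F_i(x)=\alpha\tilde f^i(O^\top x/\beta),\qquad x'=\beta O\bar x.$$
For small $\delta$, Assumptions 1 and 3 hold. The adversary always offers client $0$.

Fix the algorithm's seed and the sampled clients. Give the $s$-th query of client $i$ in round $r$ the level $l=\nu_i^{s-1}(l_{r-1})$, and give the output the level $l_R$. In an *ideal run*, answer this query using $g^i_{\nu_i(l)}$ in place of $\tilde f^i$. The answer depends only on the query and the first $\nu_i(l)$ columns of $O$.

By induction, every ideal query or output $x$ of level $l$ is a function of the first $l$ columns. Given those, each later column is uniform on the unit sphere of their orthogonal complement. Hence
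$$\mathbb E\,\mathrm{dist}(O^\top x/\beta,V_l)^2\le\frac{ND^2}{\beta^2(d-N)}.$$
There are at most $mKR+1$ such points. So for any $\rho'>0$ and large enough $d$, with probability at least $1/2$ all these distances are below $\rho'$.

Take $\rho'$ smaller than the radii from Lemma 1. On this event, claim 2 of that lemma shows inductively that the real and ideal runs coincide. Since $f$ is uniformly continuous on bounded sets, a small enough $\rho'$ also gives $f(O^\top\hat x/\beta)\ge\inf_{V_{N-1}}f-\Delta/4$. Therefore $F(\hat x)-F(x')\ge\alpha\Delta/2$. By averaging, some fixed $O$ achieves this with probability at least $1/2$. ∎

Since $F(\hat x)\ge F^*$ always holds, half the bound in Lemma 2 is a lower bound on $\mathcal E(\mathcal T)$.

### A.2 Proof of Theorem 1

**One step.** Let $W_t=A_t(F(y_t)-F^*)$. Write $g_t=\nabla F(x_t)+b_t+\xi_t$, where $\|b_t\|\le\sigma_G$ and $\xi_t$ is the oracle noise. We have $y_t-x_t=a_t(z_t-z_{t-1})/A_t$ and $La_t^2\le A_t/2$. Smoothness, followed by convexity at $x_t$, gives

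$$W_t-W_{t-1}\le a_t\langle\nabla F(x_t),z_t-x^*\rangle+\tfrac14\|z_t-z_{t-1}\|^2. \tag{5}$$

The point $z_t$ minimizes over $X$ the $\lambda_t$-strongly convex function
$$a_t\langle g_t,z\rangle+\tfrac{\lambda_t-\pi_t}2\|z-z_{t-1}\|^2+\tfrac{\pi_t}2\|z-z^\circ\|^2.$$
Comparing with $x^*$ and using $\lambda_t-\pi_t\ge1$,

$$\begin{aligned}a_t\langle g_t,z_t-x^*\rangle\le{}&\tfrac{\lambda_t-\pi_t}2\|z_{t-1}-x^*\|^2-\tfrac{\lambda_t}2\|z_t-x^*\|^2+\tfrac{\pi_t}2\|z^\circ-x^*\|^2\\&-\tfrac12\|z_t-z_{t-1}\|^2-\tfrac{\pi_t}2\|z_t-z^\circ\|^2.\end{aligned} \tag{6}$$

Young's inequality gives

$$a_t\langle b_t,x^*-z_t\rangle\le a_t\langle b_t,x^*-z^\circ\rangle+\tfrac{\pi_t}2a^2\sigma_G^2+\tfrac{\pi_t}2\|z_t-z^\circ\|^2, \tag{7}$$

$$a_t\langle\xi_t,x^*-z_t\rangle\le a_t\langle\xi_t,x^*-z_{t-1}\rangle+a_t^2\|\xi_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2. \tag{8}$$

**One epoch.** An epoch has at least $K$ steps, with weights proportional to consecutive integers. Hence $a_t\le2a/K$ and $\sum_Ia_t^2\le2a^2/K$.

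Let $e=\sum_Ia_t(b_t+\xi_t)$, and let $\Delta W$ be the change in $W$ over the epoch. Sum (5)–(8), noting that $\lambda$ runs from $1$ to $2$. The noise $\xi_t$ is conditionally centered given $z_{t-1}$ and $z^\circ$, so

$$\mathbb E\,\Delta W\le\mathbb E\big[\|z^\circ-x^*\|^2-\|z_{\rm end}-x^*\|^2+\langle e,x^*-z^\circ\rangle\big]+2a^2\bar\sigma^2. \tag{9}$$

With $\bar z=(z^\circ+z_{\rm end})/2$, the parallelogram law gives

$$\|z^\circ-x^*\|^2-\|z_{\rm end}-x^*\|^2=2\|z^\circ-x^*\|^2-2\|\bar z-x^*\|^2-2\|\bar z-z^\circ\|^2. \tag{10}$$

**The audit.** Given everything before the audit, $\hat e$ has mean $e$. The new anchor $z^+$ therefore satisfies

$$2\,\mathbb E\|z^+-x^*\|^2\le\mathbb E\big[2\|\bar z-x^*\|^2+\langle e,\bar z-x^*\rangle+\tfrac18\|\hat e\|^2\big]. \tag{11}$$

When we add (9) and (11), the unknown $x^*$ cancels from the inner products. What remains is
$$\langle e,\bar z-z^\circ\rangle\le2\|\bar z-z^\circ\|^2+\tfrac18\|e\|^2.$$
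The first term is absorbed by (10), and $\mathbb E\|e\|^2\le\mathbb E\|\hat e\|^2$ by Jensen's inequality.

The vector $\hat e$ is a sum of three parts:

- the client biases, of norm at most $2a\sigma_G$;
- the resampled noise $\frac aK\sum_l\xi_{t_l}$, with second moment at most $\sigma^2\sum_Ia_t^2+a^2\sigma^2/K\le3a^2\sigma^2/K$;
- the fresh noise, with second moment at most $a^2\sigma^2/K$.

Thus $\mathbb E\|\hat e\|^2\le12a^2\bar\sigma^2$. It follows that the potential $W+2\|z^\circ-x^*\|^2$ grows in expectation by at most $5a^2\bar\sigma^2$ per epoch. If the last epoch has no audit, append a fictitious one, which does not affect $y_N$.

**All epochs.** At least $j$ epochs use $\tau$ rounds, so each epoch has at most $N/j$ steps and $a\le\eta N^2/j$. The epoch weights sum to $A_N\ge\eta N^2/2$. Therefore
$$\mathbb EF(y_N)-F^*\le\frac{4D^2}{\eta N^2}+\frac{5\bar\sigma^2\eta N^2}j\le\frac{16LD^2}{N^2}+\frac{9\bar\sigma D}{\sqrt j}.$$

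Each epoch contains at most one snapshot and at most two gaps. At most $j-1$ epochs are shortened, and each keeps at least one round. Since $2j-2\le k$ and $T_k\ge S$,
$$N/K\ge\lceil S/2\rceil+(T_{2j-2}-S)\ge T_k/2.$$
Together with $j\ge(k+1)/2$, this proves the theorem. ∎

### A.3 Proof of Theorem 2

The instance is a sequence of blocks. Every client can advance inside a block, one coordinate per query. Only a client withheld by the adversary can open the next block, and only after the current block has been crossed. The gate enforcing this is non-convex, so we add a shared penalty whose curvature restores convexity.

**Step 1: one block.** For $n\ge1$, write $x=(u,v_1,\dots,v_{n-1},w)\in\mathbb R^{n+1}$. Set $y_0=u$, $y_i=\sqrt n\,v_i$ for $0<i<n$, and $y_n=w$. Define
$$Bx=\sqrt n\,(y_{i-1}-y_i)_{i=1}^n.$$
Then $\|B\|\le2n$, $|u-w|\le\|Bx\|$, and $B^\top B$ is tridiagonal. The vector $Q=(1,n^{-1/2},\dots,n^{-1/2},1)$ has $BQ=0$ and $\|Q\|^2\le3$.

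With the cone $\mathcal K=\{(z,t):\|z\|\le t\}$, define the penalty
$$P(x)=\|Bx\|^2+2\,\mathrm{dist}\big((Bx,u/2),\mathcal K\big)^2.$$
It is nonnegative, convex and $25n^2$-smooth. It vanishes at $tQ$ for all $t\ge0$, so $\nabla P(0)=0$. Projection onto $\mathcal K$ only rescales $z$, so $\nabla P(x)\in\mathrm{span}\{B^\top Bx,e_u\}$.

Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,0]$ and whose second derivative is the symmetric triangular density on $[0,1]$. Then $0\le\varphi'\le1$, $0\le\varphi''\le2$ and $\varphi(t)\ge\max\{0,t-\frac12\}$. Define the gate
$$\psi(x)=-u+\varphi(s),\qquad s=u-2\varphi(w)-2.$$
Differentiating gives $\|\nabla\psi\|\le\sqrt5$ and $-4e_we_w^\top\preceq\nabla^2\psi\preceq10I$. Also $\psi(0)=0$, and

$$w=0\ \Longrightarrow\ \psi(x)\ge-\tfrac52\ \text{ and }\ \nabla\psi(x)\in\mathrm{span}\{e_u\}. \tag{12}$$

**Step 2: $26P+p\psi$ is convex for every $p\in[0,1]$.** It suffices to prove convexity near each point. On the open set $\{s<0\}$, the gate is linear and $P$ is convex.

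If $s\ge0$, then $u\ge2$ and $u\ge2w+1$. Such a point lies in the open set $\{\|Bx\|>u/2>0\}$, on which
$$P=\|Bx\|^2+(\|Bx\|-u/2)^2.$$
For a direction $\delta$, put $\theta=\langle Bx,B\delta\rangle/\|Bx\|$, so that $|\theta|\le\|B\delta\|$. On this set $\|Bx\|-u/2$ is positive and convex, so
$$\nabla^2P[\delta,\delta]\ge2\|B\delta\|^2+2(\theta-\delta_u/2)^2.$$
Moreover,
$$|\delta_w|\le|\delta_u|+\|B\delta\|\le2|\theta-\delta_u/2|+3\|B\delta\|.$$
By Cauchy–Schwarz, $\delta_w^2\le\frac{13}2\nabla^2P[\delta,\delta]$. Hence $26\nabla^2P\succeq4e_we_w^\top$, which covers the negative curvature of $p\psi$.

**Step 3: the clients.** Concatenate $J$ blocks $x^1,\dots,x^J$, so that $N=J(n+1)$. With $p$ ranging over the probability simplex, define
$$h(x)=\max_p\Big\{\sum_{j=1}^Jp_j\big(\psi(x^j)-4j\big)-\tfrac12\|p\|^2\Big\},\qquad f^0=26\sum_jP(x^j),\qquad f^1=f^0+h.$$
By Step 2, $f^1$ is a maximum of convex functions.

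The maximizing $p$ is the projection of the scores $\psi(x^j)-4j$ onto the simplex, and $\nabla h=(p_j\nabla\psi(x^j))_j$. Thus $\|\nabla h\|\le\sqrt5$, and $\nabla h$ is $15$-Lipschitz. In Lemma 2 we may take $\Lambda=665n^2$ and $\Gamma=2$.

**Step 4: revealed coordinates.** Let $x\in V_l$ with $0\le l<N$, and let block $j$ contain coordinate $l+1$. Then $w^j=0$, and all later blocks vanish.

By (12), every later score is at least $3/2$ below score $j$. The projection gives zero weight to any score that is at least $1$ below another, so $p_i=0$ for $i>j$. Using (12) again, $\nabla h(x)\in V_{l+1}$.

By Step 1, $\nabla f^0(x)\in V_{l+1}$. If $l$ is a multiple of $n+1$, then $x^j=0$ and so $\nabla f^0(x)\in V_l$.

The level therefore rises by at most $K$ in any round, and by at most $n$ during an entire gap. Applying the second bound to the $k$ longest gaps gives

$$l_R\le1+kn+KT_k. \tag{13}$$

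**Step 5: the optimality gap.** On $V_{N-1}$ we have $w^J=0$. Taking $p=e_J$ gives $h\ge-4J-3\ge-7J$, while $f^0\ge0$.

At $\bar x=(8JQ,\dots,8JQ)$ we have $f^0=0$, and $\psi=-8J$ in every block, so $h\le-8J$. For $f=f^0+h/2$ we may thus take $\Delta=J/2$ and $\bar r=14J^{3/2}$. Whenever $l_R<N$, Lemma 2 yields

$$\mathcal E(\mathcal T)\ge c\min\Big\{\frac{LD^2}{(nJ)^2},\frac{\sigma_GD}{\sqrt J}\Big\}. \tag{14}$$

**Step 6: parameters.** For $1\le k\le S+1$, choose $n=\lceil KT_k/(k+1)\rceil$ and $J=2k+2$. By (13), $l_R\le1+(2k+1)n<N$. Since $k+1\le3S\le3T_k$, we have $nJ\le8KT_k$. Also $J\le4k$. So (14) gives the $k$-th term of $\Psi$. Terms with $k>S+1$ are no larger than the term $k=S+1$.

For $k=0$, use the single client $f^1$ with $n=1$ and $J=KR+1$. Then $\Gamma=0$ and $l_R\le1+KR<N$, so Lemma 2 gives $cLD^2/(KR)^2$. ∎

### A.4 Proof of Theorem 3

**Part (a).** The lower bound is Theorem 2. For the upper bound, let $k^*$ be the largest $k\ge0$ with $\sigma_GD/\sqrt k\ge LD^2/(KT_k)^2$. The terms $k^*$ and $k^*+1$ of (2) show that
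$$\frac{LD^2}{(KT_{k^*})^2}\le\Psi,\qquad\frac{\sigma_GD}{\sqrt{k^*+1}}\le\Psi.$$
Theorem 1 with $k=\min\{k^*,S-1\}$ gives error at most $C(\Psi+\sigma_GD/\sqrt S)$. Under (3), the term $k=S+1$ of (2) shows that $\Psi\ge\sigma_GD/\sqrt{S+1}$. This proves (a).

**Part (b), lower bound.** When (3) fails, $\Psi=LD^2/(KS)^2$. So Theorem 2 gives the optimization term.

*Sampling.* Take $d=1$ and clients $\pm\sigma_Gx/2$. Consider two populations in which the fraction of plus clients is $(1\pm\theta)/2$, where $\theta=1/(4\lceil\sqrt{mS}\rceil)$. The adversary always offers a plus client.

The algorithm learns only $mS$ independent signs. Their two laws have Kullback–Leibler divergence at most $3mS\theta^2\le3/16$, and hence total variation distance below $1/2$. In one population, $\hat x$ is therefore on the wrong side of the origin with probability at least $1/4$. This costs at least $\theta\sigma_GD/2$.

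*Heterogeneity.* Let $N=S+2$, $x_0=1$ and $d_j=x_{j-1}-x_j$ for $j\in[N]$. With $\theta=(2N)^{-1/2}$, let $H(z)=\|z\|^2/2$ for $\|z\|\le\theta$ and $H(z)=\theta\|z\|-\theta^2/2$ otherwise. Take
$$f^0=0,\qquad f^1=H\big((d_j)_{j\text{ odd}}\big),\qquad f^2=H\big((d_j)_{j\text{ even}}\big).$$
We may take $\Lambda=2$ and $\Gamma=2/\sqrt N$. No client owns two consecutive links, so $l_R\le S+1<N$.

On $V_{N-1}$ we have $\sum_jd_j=1$. One of the two link vectors then has norm at least $\theta$, so $f\ge1/(12N)$. At the all-ones vector, $f=0$. Lemma 2 with $\bar r=\sqrt N$ gives the heterogeneity term.

**Part (b), upper bound.** Run the work step of Algorithm 1 with $\pi_t=0$, $\lambda_t=1$ and no audits, on a convex $\Lambda$-smooth function $G$ with minimizer $x_G$ over $X$. Suppose that each gradient error is the sum of a term of norm at most $\beta$ and a conditionally centered term of variance at most $v^2$. For $\eta\le1/(4\Lambda)$, summing (5), (6) and (8) gives

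$$\mathbb EG(y_N)-G(x_G)\le\frac{\|z_0-x_G\|^2}{\eta N^2}+\eta Nv^2+2\beta D. \tag{15}$$

Take $G=F$, $N=S$, $\beta=0$ and $v^2=\sigma_G^2/m$, and optimize $\eta$. This gives error $C(LD^2/S^2+\sigma_GD/\sqrt{mS})$. With $\ell=\log(2S)$, it remains to attain

$$C\Big(\frac{\ell^2LD^2}{(KS)^2}+\frac{\sigma_GD}S+\frac{\sigma_GD}{\sqrt{mS}}\Big). \tag{16}$$

If $S=1$, use (15) with $N=K$, $v=0$ and $\beta=\sigma_G$. If $K<C_1\ell$, for a large constant $C_1$, the minibatch bound above already implies (16).

Otherwise set $\Lambda=\sigma_GS/D+C_1^2\ell^2L/K^2$ and define
$$G_i(x)=\min_{u\in X}\Big\{F_i(u)+\frac\Lambda2\|u-x\|^2\Big\},\qquad G=\frac1M\sum_iG_i.$$
Let $p_i(x)$ be the minimizer. Each $G_i$ is convex and $\Lambda$-smooth, with gradient $\Lambda(x-p_i(x))$, and $\min_XG\le F^*$. By strong convexity and Assumption 3, $p_i(x)$ is within $\sigma_G/\Lambda$ of the corresponding minimizer for $F$. So $\nabla G_i(x)$ has variance at most $\sigma_G^2$ over $i$.

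The local problem has condition number $\kappa=1+L/\Lambda\le2K^2/(C_1\ell)^2$. Apply (15) with exact gradients. In $\lceil4\sqrt\kappa\rceil$ steps, an initial distance $r$ gives objective gap at most $\Lambda r^2/4$, and hence squared distance at most $r^2/2$. For large $C_1$, restarting yields within $K$ queries a point $u_i$ with gap at most $\Lambda D^2/S^4$. Then $\Lambda(x-u_i)$ is within $\beta=\sqrt2\Lambda D/S^2$ of $\nabla G_i(x)$.

Using the first $S-1$ snapshots, (15) gives a point $y$ with
$$\mathbb EG(y)-F^*\le C\Big(\frac{\Lambda D^2}{S^2}+\frac{\sigma_GD}{\sqrt{mS}}\Big).$$
In the last snapshot, a fresh client $i$ computes $u_i$ at $y$, and we output it. Since $F-F_i$ is $\sigma_G$-Lipschitz,
$$F(u_i)\le F_i(u_i)+\sigma_G\|u_i-y\|+(F-F_i)(y)\le G_i(y)+\frac{\Lambda D^2}{S^4}+\frac{\sigma_G^2}{2\Lambda}+(F-F_i)(y).$$
The last term has mean zero. Substituting $\Lambda$ proves (16). ∎

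### A.5 Proofs of the Corollaries

**Corollary 1.** In (a), every gap has length at most $R/S$, so $T_k\ge R/2$ for $k\le S/2$. Splitting (2) at $k=S/2$ gives the upper bound. The terms $k=0$ and $k=S+1$ give the lower bound.

In (b), there are at most $b+1$ gaps, so $T_{b+1}=S$. The terms $k=0$ and $k=b+1$ give the lower bound. In both stated tight cases, $T_k\ge R/2$ for $k\le b/2$. Splitting (2) there and using $T_k\ge S$ gives the upper bound. ∎

**Corollary 2.** Use the instance of Step 6 in Appendix A.3, with smoothness $L/2$ and radius $D'$ in Lemma 2. Add $\frac\mu2\|x\|^2$ to every client. This known term reveals nothing and leaves the dissimilarity unchanged, and $\mu\le L/2$ for small $c$. For a universal $c_1\le1$, with probability at least $1/2$ the error is at least
$$c_1\min\Big\{\frac{\sigma_GD'}{\sqrt k},\frac{LD'^2}{(KT_k)^2}\Big\}-\frac{\mu D'^2}2.$$
Take $D'=c_1\sigma_G/(\mu\sqrt k)\le D$. If $(KT_k)^2\le c_1L/\mu$, this expression is at least $\mu D'^2/2$. ∎

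**Corollary 3.** The instances of Step 6 for $k=0$ and $k=S+1$ do not depend on the positions of the snapshots. They satisfy $l_R<N$ for every schedule with at most $S$ snapshots.

In the proof of Lemma 2, form one ideal run for each of these finitely many schedules, and halt it if the algorithm's choices depart from that schedule. Take the union bound over all these runs. On the resulting event, the real run coincides with the ideal run of the schedule that it selects. Both lower bounds therefore persist, and (3) gives the stated form. ∎
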